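# Sparse Non-Negative Solutions are Unique on Most Supports, Regardless of the Size of the System

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study when a non-negative solution of an underdetermined system $\mathbf{Dz}=\mathbf{b}$ is the only one. Bruckstein, Elad and Zibulevsky proved uniqueness below $(1+1/\rho)/2$ non-zeros, where $\rho$ is the one-sided coherence of the suitably normalized matrix. Their bound does not involve the size of the matrix. Known average-case coherence bounds lose a logarithm of the number $k$ of columns, and give no improvement once $\log k$ exceeds $1/\rho$. We remove this loss. For columns of comparable norms, uniqueness holds on all but a fraction $2^{-1/(2\rho)}$ of the supports of any size up to $\min\{k/10,\ c/(\rho^2\log(1/\rho))\}$. No other condition on the dimensions or the spectrum is needed. We also show that this order in $\rho$ is the best possible, and that the assumption on the norms cannot be dropped.**

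## I. Introduction

The subject of this paper is the system

$$\mathbf{Dz}=\mathbf{b},\qquad \mathbf{z}\ge 0, \tag{1}$$

where $\mathbf{D}\in\mathbb{R}^{n\times k}$ has non-zero columns $\mathbf{d}_1,\dots,\mathbf{d}_k$. We call (1) *normalized* if all its solutions have the same sum of entries. This holds whenever $\mathbf{1}^T$ lies in the row space of $\mathbf{D}$. In particular, any system with a non-negative matrix can be normalized by scaling its columns. Define

$$\rho=\max_{i\ne j}\frac{|\mathbf{d}_i^T\mathbf{d}_j|}{\|\mathbf{d}_i\|_2^2},\qquad t_{\mathbf D}=\frac{\rho}{1+\rho},\qquad \kappa=\frac{\max_i\|\mathbf{d}_i\|_2}{\min_i\|\mathbf{d}_i\|_2}. \tag{2}$$

Bruckstein, Elad and Zibulevsky [4], [5] proved that a solution of a normalized system with fewer than $1/(2t_{\mathbf D})$ non-zeros is its only solution. They asked whether a probabilistic analysis could give more.

If every support must be covered, their bound is sharp. Following [6], take $2s$ unit vectors with Gram matrix $(1+\rho)\mathbf I-\rho\mathbf{vv}^T$, where $\rho=1/(2s-1)$ and $\mathbf v$ is a sign vector with zero sum. The null space is spanned by $\mathbf v$, so uniqueness fails at $s=1/(2t_{\mathbf D})$. How far can one go if a small fraction of the supports is excluded? Can the answer still be free of the dimensions?

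For random matrices, sharp thresholds and linear sparsity guarantees are known [12], [18]. For a given matrix, verifiable conditions covering all supports appear in [13]. The closest earlier work concerns Basis Pursuit (BP) on a random support of size $s$ with random signs. For unit-norm columns, Tropp [15] obtains recovery when

$$s\le \frac{c}{\rho^2\log k}, \tag{3}$$

under an additional bound on the spectral norm. The refinements in [2], [8], [16] use the spectrum or the mean-square coherence, and still require $\rho$ to decay like a negative power of $\log k$. Recently, Chen et al. obtained linear sparsity for subsampled unitary matrices [9], and the exact Gaussian threshold under a flatness condition on the row-space projection [10]. Both results assume that $k$ is proportional to $n$. None of these average-case guarantees for a given matrix applies when $\rho$ is small but fixed and $k$ grows.

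In this work we prove uniqueness on all but a fraction $2^{-1/(2t_{\mathbf D})}$ of the supports of size

$$s\le\min\left\{\frac{k}{10},\ \frac{c}{\kappa^3\rho^2\log(1/\rho)}\right\}, \tag{4}$$

where $c$ is an absolute constant. For bounded $\kappa$, this nearly squares the bound of [4], at the price of the exceptional supports. It also replaces $\log k$ in (3) by $\log(1/\rho)$, which is an unbounded gain whenever $k$ is superpolynomial in $1/\rho$. Neither random signs nor a spectral assumption is used.

The paper is organized as follows. Section II bounds the correlations between a random sum of columns and all other columns, with no dependence on their number. Section III derives the main result. Section IV shows that (4) has the optimal order in $\rho$ and that some restriction on $\kappa$ is necessary. Logarithms are natural, and $C$ denotes absolute constants that may change from line to line. We make no attempt to optimize constants.

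## II. Random Sums of Incoherent Vectors: A Dimension-Free Result

Let $0<\mu\le1/2$ and $\ell=\log(1/\mu)$. Let $\mathbf u_1,\dots,\mathbf u_k\in\mathbb R^n$ be unit vectors with $|\langle \mathbf u_i,\mathbf u_j\rangle|\le\mu$ for $i\ne j$, and let $\mathbf H$ be their Gram matrix with the diagonal set to zero. Take indices $I_1,I_2,\dots$ uniform on $\{1,\dots,k\}$ and uniform signs $\epsilon_1,\epsilon_2,\dots$, all independent. Put $\mathbf X_t=\mathbf u_{I_t}$ and

$$\Lambda_s=\max_j\Big|\sum_{t=1}^s\epsilon_tH_{I_tj}\Big|,\qquad \lambda(s)=\mathbb E\Lambda_s. \tag{5}$$

By Jensen's inequality, $\lambda$ is non-decreasing. The usual bound for a maximum of sub-Gaussian variables gives

$$\lambda(s)\le\mu\sqrt{2s\log 2k}. \tag{6}$$

The aim of this section is to remove $k$ from (6).

*Theorem 1:* For $1\le s\le\mu^{-2}$,

$$\lambda(s)\le C\big(\mu\sqrt{s\ell}+\sqrt{\mu\ell^3}\big). \tag{7}$$

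We use tensor powers of order about $\log k/\ell$, an idea taken from Alon's rank bound [1] (see also [14]). The difficulty is that the high moments of a random sum of columns can be dominated by rare events. We discard these events by minimizing an energy, in the manner of Frostman's argument in potential theory. The mixing step in Lemma 1 was suggested by rotation arguments for entropy power inequalities. The last step is a variant of the median-of-means method.

Fix a sufficiently small absolute constant $\mu_0$. If $\mu>\mu_0$, then (7) follows from $\lambda(s)\le\mu s\le1/\mu_0$. If $k<\mu^{-400}$, it follows from (6). For the rest of this section we therefore assume $\mu\le\mu_0$ and $k\ge\mu^{-400}$. Let $L\ge400$ be the even integer with

$$\mu^{-L}\le k<\mu^{-L-2}. \tag{8}$$

Tensors carry their Euclidean norm, and matrices their spectral norm. For even $q$ and any index set $J$ with $|J|\ge\mu^{-q}$,

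$$\Big\|\frac1{|J|}\sum_{j\in J}\mathbf u_j^{\otimes q}\Big\|^2=\frac1{|J|^2}\sum_{i,j\in J}\langle \mathbf u_i,\mathbf u_j\rangle^q\le2\mu^q. \tag{9}$$

All measures below are non-negative and finitely supported. Given $\theta>0$, the *potential* and the *energy* of a measure $\nu$ on $\mathbb R^n$ are

$$U_\nu(\mathbf w)=\int e^{\theta\langle \mathbf w,\mathbf y\rangle}d\nu(\mathbf y),\qquad
\mathcal E(\nu)=\int U_\nu\,d\nu=\sum_{q\ge0}\frac{\theta^q}{q!}\Big\|\int \mathbf y^{\otimes q}d\nu\Big\|^2. \tag{10}$$

The series shows that $\mathcal E$ is convex and is at least the squared total mass. It also shows that $\mathcal E$ does not increase when $\nu$ is pushed forward by a linear map of norm at most one.

*Lemma 1:* Let $\mathcal E(\nu)\le1$ and $\sigma>0$, and let $\mathbf V$ be a fixed $m\times p$ matrix with $\|\mathbf V\|\le\sigma$. For $\mathbf y_1,\dots,\mathbf y_m\in\mathbb R^n$ put

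$$\xi_t=\theta\sum_{b=1}^mV_{bt}\langle \mathbf X_t,\mathbf y_b\rangle, \tag{11}$$

and let $h=\sigma\sqrt{\mu L\theta}$. Then

$$\mathbb E\int\prod_{t=1}^p\big(1+(\xi_t/h)^L\big)\,d\nu^{\otimes m}(\mathbf y_1,\dots,\mathbf y_m)\le2^{p/2}. \tag{12}$$

*Proof:* Set $\mathbf v_t=\sigma^{-1}\sum_bV_{bt}\mathbf y_b$. The map $(\mathbf y_b)_b\mapsto(\mathbf v_t)_t$ has norm at most one, and $\nu^{\otimes m}$ has energy $\mathcal E(\nu)^m\le1$. Hence its image has energy at most one. Expanding each factor of $\prod_te^{\theta\langle \mathbf v_t,\mathbf v_t'\rangle}$ gives

$$\sum_{q_1,\dots,q_p\ge0}\ \prod_{t}\frac{\theta^{q_t}}{q_t!}\ \Big\|\int\bigotimes_t\mathbf v_t^{\otimes q_t}\,d\nu^{\otimes m}\Big\|^2\le1.$$

For $A\subseteq\{1,\dots,p\}$ let $\mathbf S_A=\int\bigotimes_{t\in A}\mathbf v_t^{\otimes L}\,d\nu^{\otimes m}$. Keeping only the terms with all $q_t\in\{0,L\}$, we get

$$\sum_A(\theta^L/L!)^{|A|}\|\mathbf S_A\|^2\le1. \tag{13}$$

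Let $\mathbf T=\mathbb E\mathbf X_1^{\otimes L}$, so that $\|\mathbf T\|^2\le2\mu^L$ by (8) and (9). Since $\xi_t/h=\sqrt{\theta/(\mu L)}\,\langle \mathbf X_t,\mathbf v_t\rangle$, the left side of (12) equals

$$\sum_A\Big(\frac{\theta}{\mu L}\Big)^{L|A|/2}\langle \mathbf T^{\otimes|A|},\mathbf S_A\rangle .$$

By Cauchy–Schwarz and (13), its square is at most $\sum_A(2L!/L^L)^{|A|}\le2^p$. □

We now fix an integer $r\ge1$ and a number $\beta>0$, and write

$$\mathbf W=\sum_{t=1}^r\epsilon_t\mathbf X_t,\qquad \Omega=\{\mathbf y:\ \max_j|\langle \mathbf u_j,\mathbf y\rangle|\le\beta\}.$$

With $c_0=(4800\,e^{300})^{-2}$, we choose $\theta$ by

$$\frac L\theta=\frac{\mu r}{c_0}+2\beta(1+\log r). \tag{14}$$

The next lemma says that a measure of small energy has a small potential at a typical random sum.

*Lemma 2:* If $\nu$ is supported in $\Omega$ and $\mathcal E(\nu)\le1$, then

$$\mathbb P\big(U_\nu(\mathbf W)>e^{200L}\big)\le0.02.$$

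*Proof:* Let $\nu_1$ be the average of $\nu$ and the unit mass at the origin. It is supported in $\Omega$, its energy and mass are at most one, and $U_{\nu_1}=(1+U_\nu)/2$.

*Step 1: Regular samples.* Let $B\subseteq\{1,\dots,r\}$ have size $p\ge1$, and let $1\le m\le p$. For an $m\times r$ sign matrix $\mathbf V$, let $\mathbf V_B$ consist of its columns in $B$. With $\xi_t$ as in (11), define

$$h_p=300\sqrt{p\mu L\theta},\qquad \Theta_{B,m}=\mathbb 1\{\|\mathbf V_B\|\le300\sqrt p\}\prod_{t\in B}\big(1+(\xi_t/h_p)^L\big).$$

Let $R$ be the product of the uniform distribution on $\{\pm1\}^r$ and $\nu_1$. We identify a point of the $m$-fold product space with the rows of $\mathbf V$ together with $\mathbf y_1,\dots,\mathbf y_m$. Call $(\mathbf X_1,\dots,\mathbf X_r)$ *regular* if

$$\int\Theta_{B,m}\,dR^{\otimes m}\le(500r/p)^p\quad\text{for all such }B,m. \tag{15}$$

By Lemma 1, each integral has expectation at most $2^{p/2}$. Markov's inequality and $\binom rp\le(er/p)^p$ show that regularity fails with probability at most $\sum_{p\ge1}p(\sqrt2e/500)^p<0.01$.

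We claim that every regular sample satisfies

$$\mathbb E_\epsilon\log U_{\nu_1}(\mathbf W)\le L. \tag{16}$$

This implies the lemma. Indeed, (16) gives $\mathbb E_\epsilon\log(1+U_\nu(\mathbf W))\le2L$, so $U_\nu(\mathbf W)>e^{200L}$ has conditional probability at most $0.01$. Fix a regular sample, and suppose that (16) fails.

*Step 2: A tilted distribution.* Let $Q$ be the probability measure on pairs $(\epsilon,\mathbf y)$ with density

$$g=e^{\theta\langle \mathbf W,\mathbf y\rangle}/U_{\nu_1}(\mathbf W)$$

with respect to $R$. Under $Q$ the signs are still uniform. Put

$$a_t=\theta\,\mathbb E_Q[\epsilon_t\langle \mathbf X_t,\mathbf y\rangle],\qquad a=\sum_ta_t=\mathbb E_Q\log g+\mathbb E_\epsilon\log U_{\nu_1}(\mathbf W).$$

Since $R$ has mass at most one, Jensen's inequality gives $\mathbb E_Q\log g\ge0$. Thus $a>L$ and $\mathbb E_Q\log g\le a$.

Define

$$\omega_p=\frac18\Big(\frac pr\Big)^{1/4}+\frac1{2(1+\log r)}.$$

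Then $\sum_{p\le r}\omega_p/p\le1$. Hence, for some $p$, the $p$ largest numbers $a_t$ are all at least $a\omega_p/p$. Let $B$ be their index set. For $t\in B$, (14) gives

$$a\omega_p/p\le a_t\le\theta\beta\le L\omega_p, \tag{17}$$

so $a\le pL$. Therefore $m=\lceil pL/a\rceil$ satisfies $1\le m\le p$ and $pL\le ma\le2pL$.

Write $\mathbb E_*$ and $\mathbb P_*$ for expectation and probability under $Q^{\otimes m}$. Apply Jensen's inequality to the logarithm of $(1+\Theta_{B,m})/g^{\otimes m}$. By (15),

$$\mathbb E_*\log(1+\Theta_{B,m})\le ma+\log\big(1+(500r/p)^p\big)\le2pL+p\log(1000r/p). \tag{18}$$

*Step 3: A lower bound for the same expectation.* Fix $t\in B$. Under $Q^{\otimes m}$, the variable $\xi_t$ is a sum of independent terms bounded by $\theta\beta$ in absolute value. By (17), its mean $\bar\xi=ma_t$ satisfies $\bar\xi\ge L\omega_p\ge\theta\beta$. If $v$ is its variance, then

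$$\mathbb E_*\xi_t^4\le8(\bar\xi^4+3v^2+4\bar\xi^2v)\le24(\mathbb E_*\xi_t^2)^2.$$

The Paley–Zygmund inequality, applied to $\xi_t^2$ at one quarter of its mean, yields

$$\mathbb P_*(|\xi_t|\ge L\omega_p/2)\ge\frac{9}{16\cdot24}>0.02.$$

The matrix $\mathbf V_B$ has independent uniform signs. A standard Gaussian $m\times p$ matrix has expected norm at most $\sqrt m+\sqrt p$ [17, Thm. 7.3.1]. Conditioning on its signs and using Jensen's inequality gives $\mathbb E_*\|\mathbf V_B\|\le\sqrt{\pi/2}(\sqrt m+\sqrt p)\le3\sqrt p$. Thus $\|\mathbf V_B\|\le300\sqrt p$ with probability at least $0.99$.

For each $t\in B$, both events hold with probability at least $0.01$. Also $h_p\le300L\sqrt{c_0p/r}$ by (14). Since every factor of the product in $\Theta_{B,m}$ is at least one,

$$\mathbb E_*\log(1+\Theta_{B,m})\ge\frac{pL}{100}\log\frac{L\omega_p}{2h_p}\ge\frac{pL}{100}\log\frac{(r/p)^{1/4}}{4800\sqrt{c_0}}=3pL+\frac{pL}{400}\log\frac rp.$$

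As $L\ge400$, this contradicts (18) and proves (16). □

We next apply Lemma 2 to a part of the distribution of $\mathbf W$ itself. Put

$$M=\lceil5\ell\rceil,\qquad \gamma=2e^{202}\sqrt{\mu L/\theta}. \tag{19}$$

*Lemma 3:* Suppose that $\mathbb P(\mathbf W\in\Omega)\ge0.97$. Then there is a set $\mathcal G\subseteq\mathbb R^n$ with $\mathbb P(\mathbf W\in\mathcal G)\ge0.9$ for which the numbers $\pi_j=\mathbb P(\mathbf W\in\mathcal G,\ |\langle \mathbf W,\mathbf u_j\rangle|>\gamma)$ satisfy

$$16^M\sum_{j=1}^k\pi_j^M\le2\mu^2. \tag{20}$$

*Proof:* Let $P$ be the law of $\mathbf W$. Consider the measures $\nu\le P$ that are supported in $\Omega$ and have mass at least $0.95$. They form a non-empty compact convex set. Let $\nu$ minimize the energy over this set, and write $\mathcal E=\mathcal E(\nu)>0$.

Let $\nu'$ be the restriction of $P$ to $\Omega\cap\{U_\nu\le e^{200L}\sqrt{\mathcal E}\}$. Lemma 2, applied to $\nu/\sqrt{\mathcal E}$, shows that $\nu'$ has mass at least $0.95$, so it belongs to the same set. The derivative of the energy at $\nu$ in the direction $\nu'-\nu$ is therefore non-negative. Hence

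$$\mathcal E=\int U_\nu\,d\nu\le\int U_\nu\,d\nu'\le e^{200L}\sqrt{\mathcal E},$$

and $\mathcal E\le e^{400L}$. Keeping only the $L$-th term of (10) gives the case $q=L$ of

$$\Big\|\int \mathbf w^{\otimes q}d\nu\Big\|^2=\iint\langle \mathbf w,\mathbf w'\rangle^q\,d\nu\,d\nu\le(e^{400}L/\theta)^q. \tag{21}$$

Since $\nu$ has mass at most one, Hölder's inequality extends (21) to all even $q\le L$.

Let $\mathcal G$ consist of the atoms of $P$ with $\nu(\{\mathbf w\})\ge P(\{\mathbf w\})/2$. Then $P(\mathcal G^c)\le2(P-\nu)(\mathbb R^n)\le0.1$. For even $q\in[2,L]$ and $|J|\ge\mu^{-q}$, Markov's inequality, (9) and (21) give

$$\frac1{|J|}\sum_{j\in J}\pi_j\le\frac2{\gamma^q}\Big\langle\frac1{|J|}\sum_{j\in J}\mathbf u_j^{\otimes q},\int \mathbf w^{\otimes q}d\nu\Big\rangle\le2\sqrt2\,(2e^2)^{-q}\le e^{-2q}.$$

Thus fewer than $\mu^{-q}$ indices have $\pi_j>e^{-2q}$.

Moreover, $\mathbb E\langle \mathbf W,\mathbf u_j\rangle^2\le r(\mu^2+1/k)\le2r\mu^2$, so Chebyshev's inequality gives $\pi_j\le e^{-4}$ for every $j$. Let $q_j$ be the largest even $q\in[2,L]$ with $\pi_j\le e^{-2q}$. At most $\mu^{-q-2}\le\mu^{-2q}$ indices have $q_j=q$. For $q<L$ this follows from the previous paragraph, and for $q=L$ from (8). Consequently,

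$$\sum_j\pi_j^M\le\sum_{q=2,4,\dots}(\mu^{-2}e^{-2M})^q\le2\mu^{-4}e^{-4M}.$$

Finally, $(16e^{-4})^M\le e^{-1.2M}\le\mu^6$, which proves (20). □

*Proof of Theorem 1:* Take

$$K=4M,\qquad r=\lceil s/K\rceil,\qquad N=Kr,\qquad \beta=1+50\lambda(N).$$

Since $N\le\mu^{-2}+K$, the indices $I_1,\dots,I_N$ are distinct except with probability $N^2/k\le0.01$. When they are distinct, $\max_j|\langle \mathbf W,\mathbf u_j\rangle|\le1+\Lambda_r$. Markov's inequality and $\lambda(r)\le\lambda(N)$ then give $\mathbb P(\mathbf W\in\Omega)\ge0.97$, so Lemma 3 applies.

Split $\{1,\dots,N\}$ into $K$ consecutive blocks of length $r$. The sums $\mathbf W_1,\dots,\mathbf W_K$ of $\epsilon_t\mathbf X_t$ over the blocks are independent copies of $\mathbf W$. Let $j^*$ be the smallest index attaining the maximum in $\Lambda_N$, and let $Y_b$ be the sum of $\epsilon_tH_{I_tj^*}$ over block $b$.

Condition on the unordered collection of pairs $(I_t,\epsilon_t)$. This determines $j^*$ and $\Lambda_N$, and makes each block a uniform sample without replacement. Thus $Y_b$ has conditional mean $\pm\Lambda_N/K$ and conditional variance at most $r\mu^2$. Call block $b$ *good* if

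$$\mathbf W_b\in\mathcal G\quad\text{and}\quad|Y_b|\ge\Lambda_N/K-10\mu\sqrt r.$$

By Chebyshev's inequality, the unconditional probability that a given block is not good is at most $0.1+0.01$. Consider three events:

- More than $2M$ blocks are good. By Markov's inequality, this fails with probability at most $0.22$.
- For every $j$, fewer than $M$ blocks have both $\mathbf W_b\in\mathcal G$ and $|\langle \mathbf W_b,\mathbf u_j\rangle|>\gamma$. By independence and (20), this fails with probability at most $\binom KM\sum_j\pi_j^M\le2\mu^2$.
- At most one block contains an index $I_t$ equal to $j^*$. This fails with probability at most $0.01$.

All three hold with probability at least $3/4$. In that case, some good block avoids $j^*$ and has $|Y_b|=|\langle \mathbf W_b,\mathbf u_{j^*}\rangle|\le\gamma$. Hence

$$\mathbb P\big(\Lambda_N\le K(\gamma+10\mu\sqrt r)\big)\ge3/4.$$

Changing one pair $(I_t,\epsilon_t)$ changes $\Lambda_N$ by at most $2\mu$, so $\operatorname{Var}\Lambda_N\le N\mu^2$ by the bounded-differences variance bound [3, Cor. 3.2]. It follows that

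$$\lambda(N)\le K(\gamma+10\mu\sqrt r)+2\mu\sqrt N.$$

Substitute (14) and (19), and use $K\le C\ell$ and $\log r\le2\ell$. We obtain

$$\lambda(N)\le C\mu\sqrt{N\ell}+C\sqrt{\mu\ell^3}\,\sqrt{1+\lambda(N)},$$

where $C$ does not depend on $\mu_0$. For small $\mu_0$ we have $C\sqrt{\mu\ell^3}\le1/2$. Using $\sqrt{1+\lambda(N)}\le1+\lambda(N)$, we can then absorb $\lambda(N)$ into the left side. Since $s\le N\le s+K$, (7) follows. □

## III. Non-Negative Systems of Equations

We are now ready for the main result. Call a support $\Gamma\subseteq\{1,\dots,k\}$ *exceptional* if some non-zero $\delta$ in the null space of $\mathbf D$ satisfies

$$\sum_{i\in\Gamma}|\delta_i|\ge\tfrac12\|\delta\|_1. \tag{22}$$

By [4, Lemma 1], every null vector obeys

$$\|\delta\|_\infty\le t_{\mathbf D}\|\delta\|_1. \tag{23}$$

Thus no support of size below $1/(2t_{\mathbf D})$ is exceptional.

*Theorem 2:* There is an absolute constant $c>0$ with the following property. Let $\mathbf D\in\mathbb R^{n\times k}$ have $0<\rho\le1/2$, and let

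$$s\le\min\left\{\frac k{10},\ \frac{c}{\kappa^3\rho^2\log(1/\rho)}\right\}.$$

Then at most a fraction $2^{-1/(2t_{\mathbf D})}$ of the supports of size $s$ are exceptional. For every other support $\Gamma$ of this size, and every $\mathbf b$ for which (1) is normalized, a solution of (1) supported in $\Gamma$ is its only solution.

As in [9], we bound the expected largest mass that a null vector can place on a random support, and then use concentration. The new input is Theorem 1.

*Proof:* Suppose that $\bar{\mathbf z}$ is a solution supported in $\Gamma$ and that $\mathbf z$ is a different solution. Then $\delta=\mathbf z-\bar{\mathbf z}$ is a null vector with zero sum. Its negative entries carry half of $\|\delta\|_1$ and all lie in $\Gamma$, so $\Gamma$ is exceptional. It remains to count exceptional supports. By (23), we may assume $s\ge1/(2t_{\mathbf D})\ge1/(2\rho)$.

The vectors $\mathbf u_i=\mathbf d_i/\|\mathbf d_i\|_2$ satisfy the assumptions of Section II with $\mu=\rho$. The two bounds on $s$ imply $\kappa^3\rho\le3c$, and $s\le\rho^{-2}$ when $c\le\log2$. Theorem 1 gives

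$$\kappa\lambda(s)\le C\big(\sqrt c+(3c)^{1/3}\rho^{1/6}\ell^{3/2}\big)\le0.005 \tag{24}$$

for a sufficiently small absolute $c$, because $\rho^{1/6}\ell^{3/2}$ is bounded.

Let $\mathcal N=\{\delta:\mathbf D\delta=\mathbf 0,\ \|\delta\|_1\le1\}$ and

$$Z=\max_{\delta\in\mathcal N}\sum_{t=1}^s|\delta_{I_t}|.$$

For fixed $\delta$, the sum has mean at most $s/k$. Symmetrization therefore gives

$$\mathbb EZ\le\frac sk+2\,\mathbb E\max_{\delta\in\mathcal N}\sum_t\epsilon_t|\delta_{I_t}|.$$

Set $x_i=\delta_i\|\mathbf d_i\|_2/\min_j\|\mathbf d_j\|_2$. Then $\|\mathbf x\|_1\le\kappa$ and $\sum_ix_i\mathbf u_i=\mathbf 0$. Hence $\mathbf x=-\mathbf{Hx}$ and $\sum_t\epsilon_tx_{I_t}\le\kappa\Lambda_s$.

The contraction principle [3, Thm. 11.6] states that $\mathbb E\sup_{\mathbf v}\sum_t\epsilon_t\varphi_t(v_t)\le\mathbb E\sup_{\mathbf v}\sum_t\epsilon_tv_t$, for any bounded set of vectors $\mathbf v$ and any 1-Lipschitz functions $\varphi_t$ vanishing at zero. Since $|\delta_i|$ is such a function of $x_i$, we may apply it conditionally on the indices. With (24), this gives

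$$\mathbb EZ\le s/k+2\kappa\lambda(s)\le0.11. \tag{25}$$

Let $Z_t$ be the maximum defining $Z$ with the $t$-th term omitted. If $\delta$ attains $Z$, then $0\le Z-Z_t\le|\delta_{I_t}|$. By (23),

$$0\le Z-Z_t\le t_{\mathbf D},\qquad\sum_t(Z-Z_t)\le Z.$$

These are the conditions for $F=Z/t_{\mathbf D}$ to be self-bounding. Such a function of independent variables satisfies $\log\mathbb Ee^{\eta F}\le(e^\eta-1)\mathbb EF$ [3, Thm. 6.12]. Taking $e^\eta=4$ gives

$$\mathbb E\,4^{Z/t_{\mathbf D}}\le e^{0.33/t_{\mathbf D}}. \tag{26}$$

Finally, complete the set $\{I_1,\dots,I_s\}$ uniformly at random to a set $\Gamma$ of size $s$. Then $\Gamma$ is uniform. By symmetry, given $\Gamma$, each of its elements occurs among the $I_t$ once on average. Since $4^{Z/t_{\mathbf D}}$ is a convex function of these occurrence counts, Jensen's inequality shows that (26) also holds with $Z$ replaced by $\max_{\delta\in\mathcal N}\sum_{i\in\Gamma}|\delta_i|$. By Markov's inequality,

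$$\mathbb P(\Gamma\text{ is exceptional})\le(e^{0.66}/4)^{1/(2t_{\mathbf D})}\le2^{-1/(2t_{\mathbf D})}.\qquad\square$$

Two consequences are worth recording:

- A support that is not exceptional has the null space property. On these supports, BP recovers every vector, whatever its signs and magnitudes. This does not require a normalized system.
- Condition (22) depends only on the null space. Hence $\rho$, $t_{\mathbf D}$ and $\kappa$ may all be computed from $\mathbf{PD}$ for any invertible $\mathbf P$, including the centering preconditioner of [4].

## IV. Tightness of the Bound

Say that a support $\Gamma$ *fails* if there is a non-zero null vector that is non-negative off $\Gamma$. A small multiple of this vector can be added to any non-negative solution with support $\Gamma$, so no such solution is unique.

Both constructions below have $\mathbf 1^T$ in their row space. They therefore give normalized systems, and can be turned into non-negative matrices by invertible row operations.

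### A. The Logarithm of the Coherence

*Theorem 3:* There is a sequence of matrices with $\mathbf 1^T$ in the row space, $\kappa=1$ and $\rho\to0$, and a sequence of sizes

$$s\le\min\left\{\frac k{10},\ \frac{220}{\rho^2\log(1/\rho)}\right\},$$

for which the fraction of failing supports of size $s$ tends to one.

*Proof:* Let $n\to\infty$ through powers of 4. There are $n/2$ orthonormal bases of $\mathbb R^n$ such that vectors from different bases have inner product $\pm n^{-1/2}$ [7]. Divide them into two families $\mathcal P$ and $\mathcal Q$, each with $n/4$ bases and $N=n^2/4$ vectors. Write $\mathcal Q=\{\mathbf u_1,\dots,\mathbf u_N\}$. By averaging over signs, we may orient these vectors so that their mean $\bar{\mathbf u}$ has norm at most $N^{-1/2}=2/n$.

We first show that $\operatorname{conv}\mathcal Q$ contains the ball of radius $1/(5\sqrt n)$ about the origin. For a unit vector $\mathbf y$ and uniform $j$, put $\zeta=\langle \mathbf u_j,\mathbf y\rangle$. Then $\mathbb E\zeta^2=1/n$. In the trace inner product, the matrices $\mathbf u_j\mathbf u_j^T-\mathbf I/n$ have a block-diagonal Gram matrix with blocks $\mathbf I-\mathbf{11}^T/n$, which has norm one. Testing them against $\mathbf{yy}^T$ gives $\mathbb E(\zeta^2-1/n)^2\le1/N$, so $\mathbb E\zeta^4\le5/n^2$. Hölder's inequality gives $\mathbb E|\zeta|\ge1/\sqrt{5n}$. For large $n$,

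$$\max_j\langle \mathbf u_j,\mathbf y\rangle\ge\tfrac12(\mathbb E|\zeta|+\mathbb E\zeta)\ge\frac1{5\sqrt n},$$

which proves the inclusion.

Let $r=\lceil36n/\log n\rceil$. Let $\mathbf X_1,\dots,\mathbf X_r$ be independent and uniform on $\pm\mathcal P$, with average $\bar{\mathbf X}$. We claim that $\bar{\mathbf X}\in\operatorname{conv}\mathcal Q$ with probability $1-o(1)$. Put $\alpha=3\sqrt n/r\le1$, so that $(1+\alpha^2)^r\le n^{1/4}$. Consider the Riesz products

$$f_j=\prod_{t=1}^r\big(1+\alpha\sqrt n\langle \mathbf X_t,\mathbf u_j\rangle\big)=1+3n\langle\bar{\mathbf X},\mathbf u_j\rangle+\tilde f_j\ \ge0,$$

where $\tilde f_j$ collects the terms of degree at least two. With $G_{ij}=\langle \mathbf u_i,\mathbf u_j\rangle$, independence gives $\mathbb Ef_if_j=(1+\alpha^2G_{ij})^r$. Terms of different degrees are orthogonal, and so

$$|\operatorname{Cov}(f_i,f_j)|\le n^{1/4}|G_{ij}|,\qquad|\mathbb E\tilde f_i\tilde f_j|\le n^{1/4}G_{ij}^2.$$

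Thus $F=N^{-1}\sum_jf_j$ has mean one and variance $o(1)$. Also, since $N^{-1}\sum_j\mathbf u_j\mathbf u_j^T=\mathbf I/n$,

$$\frac1N\sum_jf_j\mathbf u_j=3\bar{\mathbf X}+\mathbf e,\qquad \mathbb E\|\mathbf e\|_2^2\le\|\bar{\mathbf u}\|_2^2+n^{1/4}(N^{-1}+n^{-3/2})=o(1/n).$$

With probability $1-o(1)$ we have $F\le2$ and $\|\mathbf e\|_2\le1/(5\sqrt n)$. In that case

$$\bar{\mathbf X}=\sum_j\frac{f_j}{3N}\mathbf u_j+\Big(1-\frac F3\Big)\frac{-\mathbf e}{3-F}\in\operatorname{conv}\mathcal Q, \tag{27}$$

as claimed.

Now give the vectors of $\mathcal P$ independent random signs. Let $\mathbf D$ have all $k=2N$ vectors as columns, with the row $n^{-1/2}\mathbf 1^T$ appended. Then $\kappa=1$ and $\rho\le2/\sqrt n$.

A uniform support of size $s=3r$ contains at least $r$ members of $\mathcal P$ with probability $1-o(1)$. Choose $r$ of them at random. They are distributed as $\mathbf X_1,\dots,\mathbf X_r$ conditioned on no repetition up to sign, an event of probability $1-O(r^2/N)=1-o(1)$. So, with probability $1-o(1)$, (27) gives a non-zero null vector of $\mathbf D$ that is negative only on these $r$ columns. By averaging, this remains true for some fixed choice of the signs.

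Finally, $\rho^2\log(1/\rho)\le2(\log n)/n$, so $s$ satisfies the stated bound for large $n$. □

### B. The Column Norms

When the norms are unrestricted, the bound of [4] is within a factor of four of the truth, even for typical supports.

*Theorem 4:* For every integer $g\ge2$ there is a sequence of matrices with $\mathbf 1^T$ in the row space, $\rho=1/g$ and $k\to\infty$, for which the fraction of failing supports of size $2g$ tends to one.

*Proof:* Let $q\to\infty$ through primes. As in DeVore's construction [11], take as *main* columns the indicators in $\mathbb R^{\mathbb F_q\times\mathbb F_q}$ of the graphs of the $q^{g+2}$ polynomials of degree at most $g+1$.

For each $x\in\mathbb F_q$ and each $g$-element set $T\subset\mathbb F_q$, put $\mathbf y_{x,T}=(q/g)\mathbf 1_{\{x\}\times T}$. Reserve $g$ new coordinates for this pair, and in them take unit vectors $\mathbf w_0,\dots,\mathbf w_g$ with pairwise inner products $-1/g$. Add the group of $g+1$ *auxiliary* columns $\mathbf y_{x,T}+q\mathbf w_i$. Their average is $\mathbf y_{x,T}$. The first $q^2$ rows of the resulting matrix sum to $q\mathbf 1^T$.

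Main columns have squared norm $q$, and auxiliary columns have squared norm $q^2+q^2/g$. Inner products of distinct columns are non-negative. They are at most $g+1$ for two main columns and at most $q^2/g$ for two auxiliary columns. For one column of each kind, the maximum is $q/g$. Hence $\rho=1/g$ for large $q$.

There are only $O_g(q^{g+1})$ auxiliary columns. Three independent random polynomials agree at some point with probability at most $1/q$. Thus, with probability $1-O_g(1/q)$, a support of size $2g$ consists of main columns, no three of whose graphs meet.

On each set $\{x\}\times\mathbb F_q$, the sum of these columns then has entries in $\{0,1,2\}$ with total $2g$. It therefore equals $(g/q)(\mathbf y_{x,T}+\mathbf y_{x,T'})$ there, for suitable $T$ and $T'$. The whole sum is a non-negative combination of auxiliary columns, so the support fails. □

## V. Conclusions

For a normalized system whose columns have comparable norms, coherence guarantees uniqueness on every support up to order $1/\rho$. We have shown that it guarantees uniqueness on most supports up to order $\min\{k,\ 1/(\rho^2\log(1/\rho))\}$, however large the system is, and that this dependence on $\rho$ is optimal. The same guarantee holds for BP with arbitrary signs.

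Several questions remain. Our constant $c$ is far too small for numerical use, and its best value is unknown. Theorem 4 shows that some dependence on $\kappa$ is needed, but we do not claim that $\kappa^3$ is the right one. It would also be interesting to know whether a greedy method, such as the non-negative matching pursuit of [4], has a similar dimension-free guarantee.

## References

[1] N. Alon, Perturbed identity matrices have high rank: proof and applications, *Combinatorics, Probability and Computing*, Vol. 18, 2009.

[2] A. Barg, A. Mazumdar, and R. Wang, Restricted isometry property of random subdictionaries, *IEEE Trans. on Information Theory*, Vol. 61, 2015.

[3] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.

[4] A.M. Bruckstein, M. Elad, and M. Zibulevsky, Sparse non-negative solution of a linear system of equations is unique, *Proc. Int. Symposium on Communications, Control and Signal Processing*, 2008.

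[5] A.M. Bruckstein, M. Elad, and M. Zibulevsky, On the uniqueness of nonnegative sparse solutions to underdetermined systems of equations, *IEEE Trans. on Information Theory*, Vol. 54, 2008.

[6] T.T. Cai, L. Wang, and G. Xu, Stable recovery of sparse signals and an oracle inequality, *IEEE Trans. on Information Theory*, Vol. 56, 2010.

[7] A.R. Calderbank, P.J. Cameron, W.M. Kantor, and J.J. Seidel, $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets, *Proc. London Mathematical Society*, Vol. 75, 1997.

[8] E.J. Candès and Y. Plan, Near-ideal model selection by $\ell_1$ minimization, *Annals of Statistics*, Vol. 37, 2009.

[9] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, A linear sparsity guarantee on random supports for subsampled unitary matrices, arXiv:2612.01557.

[10] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, A projection criterion for Gaussian phase transitions in basis pursuit, arXiv:2612.44452.

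[11] R.A. DeVore, Deterministic constructions of compressed sensing matrices, *Journal of Complexity*, Vol. 23, 2007.

[12] D.L. Donoho and J. Tanner, Neighborliness of randomly projected simplices in high dimensions, *Proc. of the National Academy of Sciences*, Vol. 102, 2005.

[13] A. Juditsky, F. Kılınç Karzan, and A. Nemirovski, Verifiable conditions of $\ell_1$-recovery for sparse signals with sign restrictions, *Mathematical Programming*, Vol. 127, 2011.

[14] R. Latała and P. Nayar, Hadamard products and moments of random vectors, arXiv:1907.09812.

[15] J.A. Tropp, On the conditioning of random subdictionaries, *Applied and Computational Harmonic Analysis*, Vol. 25, 2008.

[16] J.A. Tropp, Norms of random submatrices and sparse approximation, *Comptes Rendus Mathématique*, Vol. 346, 2008.

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[18] M. Wang, W. Xu, and A. Tang, A unique "nonnegative" solution to an underdetermined system: from vectors to matrices, *IEEE Trans. on Signal Processing*, Vol. 59, 2011.
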